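# A Short Proof of the Characterization of Inclusion Neighbourhood in Terms of the Essential Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

Studený showed that the inclusion neighbours of an equivalence class of Bayesian networks are labelled uniquely by pairs $([a,b],C)$. For fixed nodes $a,b$, the sets $C$ form at most two tufts, which can be read from the essential graph. This paper gives a short proof of the whole characterization. The only result assumed is the Verma–Pearl criterion for equivalence of networks.

The proof rests on two inductions, each of which deletes a node without children. One determines the parent sets that a node has within an equivalence class, and replaces the theory of chain graphs and triangulated graphs. The other proves Meek's conjecture, on which the characterization depends, in under a page.

*Key words:* learning Bayesian networks, inclusion neighbourhood, essential graph, Meek's conjecture.

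## 1 Motivation

### 1.1 Learning Bayesian Networks

A local search for a Bayesian network model passes repeatedly from an equivalence class of networks to a nearby class with a better score. It is natural to order the classes by inclusion of their conditional independence structures, and to examine those immediately above and below the current one. Since a class is usually stored as its essential graph, one wants to list these *inclusion neighbours* from that graph, without repetitions.

### 1.2 Inclusion Neighbourhood

Chickering [3] proved Meek's conjecture [12], which implies that neighbouring classes have members differing in one arrow. He also gave operations on essential graphs that generate all neighbours. Auvray and Wehenkel [2] obtained a partial direct description. The complete description by tufts is due to Studený [16].

The proof in [16] depends on several substantial results:

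- Chickering's theorem;
- the structure theorem for essential graphs of Andersson, Madigan and Perlman [1];
- Frydenberg's equivalence theorem for chain graphs [7];
- Dirac's lemma on triangulated graphs;
- the characterization of equivalence by standard imsets.

Later work gives other routes to parts of the result. Hauser and Bühlmann [8] treat insertion and deletion of arrows by lexicographic breadth-first search. Maathuis, Kalisch and Bühlmann [10] describe the possible parent sets of a node, and Fang and He [5] describe when one node is an ancestor of another. Characteristic imsets [17, 9] give a convenient form of the uniqueness argument. The shortest earlier route known to the author combines [10], [5] and [9]. It still needs the structure theory of essential graphs, elimination orderings of triangulated graphs, and Meek's conjecture. Peña [14] gave another proof of that conjecture, through the correctness of algorithms that compute minimal independence maps.

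### 1.3 A Direct Proof

Here the characterization is proved without assuming any of the five results listed above. The propositions and corollaries of Sections 3 and 4 are those of [16], with the same numbers and at full strength.

The auxiliary statements are also essentially known, and are credited where they appear. The contribution consists of two arguments which the author has not seen elsewhere. The first verifies Chickering's construction by a detour in a moral graph (Section A.1). The second obtains the possible parent sets directly from the equivalence criterion (Section A.3).

Section 2 fixes the notation. Sections 3 and 4 state the results on upper and lower neighbours. The lemmas and propositions are proved in the Appendix.

## 2 Basic Concepts

### 2.1 Graphical Notions

Graphs have a finite non-empty set of nodes $N$. Two distinct nodes are joined by at most one edge, either a *line* $a - b$ or an *arrow* $a\to b$. Joined nodes are *adjacent*. For a graph $H$, the sets $pa_H(b)$, $ch_H(b)$ and $ne_H(b)$ consist of the nodes $c$ with $c\to b$, $b\to c$ and $c - b$, respectively. The subgraph induced by $W\subseteq N$ is $H_W$, and $H\setminus s$ stands for $H_{N\setminus\{s\}}$.

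A set is *complete* if every two of its nodes are joined by a line. The maximal complete sets form the collection $cliques(H)$, with $cliques(H_\emptyset)=\{\emptyset\}$. A *component* is a maximal set connected by lines.

A path $d_0,\dots,d_k$, $k\ge0$, is *descending* if each step is $d_i\to d_{i+1}$ or $d_i - d_{i+1}$. It is *directed* if each step is $d_i\to d_{i+1}$. If a descending path leads from $a$ to $b$, then $a$ is an *ancestor* of $b$, written $a\in an_H(b)$, and $b$ is a *descendant* of $a$. This includes the case $a=b$. For a set $W$, put $an_H(W)=\bigcup_{w\in W}an_H(w)$. Write $a\in An_H(b)$ if $a\ne b$ and a directed path leads from $a$ to $b$.

An *immorality* is a configuration $a\to c\leftarrow b$ with $a,b$ distinct and non-adjacent.

### 2.2 Bayesian Networks and Their Equivalence

A (Bayesian) *network* is a graph with no lines and no directed cycles. Its nodes have a *consistent ordering*, in which all arrows point forwards. In particular, it has a *sink*, that is, a node without children. Its *moral graph* is the undirected graph joining two nodes whenever both lie in some set $\{v\}\cup pa(v)$.

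Independence is defined by the moralization criterion. For disjoint sets $A,B,C$, the statement $A\perp B\mid C$ *holds* in a network $G$ if every path from $A$ to $B$ in the moral graph of $G_{an_G(A\cup B\cup C)}$ meets $C$. These statements form the set $\mathcal I(G)$. Networks with the same set $\mathcal I(G)$ are *equivalent*, and $\mathcal I(\mathcal G)$ denotes the set shared by an equivalence class $\mathcal G$.

The following is the only result used without proof.

**Theorem 2.1** (Verma and Pearl [18]). *Two networks over $N$ are equivalent iff they have the same adjacencies and the same immoralities.*

### 2.3 Essential Graphs

The *essential graph* $G^*$ of a class $\mathcal G$ has the adjacencies of its members. An edge is the arrow $a\to b$ if it has this direction in all members, and a line otherwise. Thus both arrows of an immorality of a member are arrows of $G^*$.

By definition, the parent set of $b$ in any member has the form $pa_{G^*}(b)\cup X$ with $X\subseteq ne_{G^*}(b)$. The key lemma says which sets $X$ occur.

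**Lemma 2.1** *For $X\subseteq ne_{G^*}(b)$ the following are equivalent:*

- (a) *the nodes of $X$ are pairwise adjacent;*
- (b) *$X$ is complete in $G^*$;*
- (c) *$pa_G(b)=pa_{G^*}(b)\cup X$ for some $G\in\mathcal G$.*

This is essentially Lemma 3.1 of [10]; see also [6]. It is usually derived from the structure of essential graphs. Here it is proved first, and the structural facts needed (compare [1, 3, 11]) are deduced from it.

**Lemma 2.2**

- (i) *If $v - w$ in $G^*$, then $pa_{G^*}(v)=pa_{G^*}(w)$.*
- (ii) *Let $d_0,\dots,d_k$, $k\geq1$, be a shortest descending path from $d_0$ to $d_k$ in an induced subgraph $G^*_W$. If $d_0\to d_1$ in $G\in\mathcal G$, then the whole path is directed in $G$.*
- (iii) *If $v\in an_{G^*}(w)$, then $v\in an_G(w)$ for some $G\in\mathcal G$.*

Both lemmas are proved in Section A.3.

### 2.4 Inclusion Ordering and Neighbourhood

Write $\mathcal I(\mathcal K)\sqsubset\mathcal I(\mathcal L)$ if $\mathcal I(\mathcal K)\subsetneq\mathcal I(\mathcal L)$ and no class $\mathcal G$ has $\mathcal I(\mathcal G)$ strictly between them. Then $\mathcal L$ is an *upper neighbour* of $\mathcal K$, and $\mathcal K$ is a *lower neighbour* of $\mathcal L$.

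**Lemma 2.3** *$\mathcal I(\mathcal K)\sqsubset\mathcal I(\mathcal L)$ iff some $K\in\mathcal K$ arises from some $L\in\mathcal L$ by adding one arrow.*

This consequence of Chickering's theorem is proved, together with that theorem, in Section A.1.

### 2.5 Tufts of Sets

For $A\subseteq N$ and a non-empty collection $\mathcal B$ of incomparable subsets of $N\setminus A$, the corresponding *tuft* is
$$\mathsf{TUFT}(A\mid\mathcal B)=\{A\cup Y;\ Y\subseteq B\text{ for some }B\in\mathcal B\}.$$
In particular, $\mathsf{TUFT}(A\mid cliques(H_M))$ consists of the sets $A\cup Y$ with $Y\subseteq M$ complete in $H$.

## 3 Upper Inclusion Neighbourhood

### 3.1 Description of Upper Neighbours

Fix a class $\mathcal K$ with essential graph $K^*$. By Lemma 2.3, its upper neighbours are the classes obtained by removing an arrow $a\to b$ from some $K\in\mathcal K$. Give this removal the *label* $([a,b],C)$, where $[a,b]$ is an unordered pair and $C=pa_K(b)\setminus\{a\}$.

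**Proposition 3.1** *Two removals of an arrow from members of $\mathcal K$ yield the same class iff they have the same label.*

The proof is in Section A.2.

### 3.2 Characterization of Upper Neighbourhood

To find which labels occur, put, for distinct nodes $a,b$,
$$\mathcal C^-_{\mathcal K}(a\to b)=\{pa_K(b)\setminus\{a\};\ K\in\mathcal K,\ a\to b\text{ in }K\}.$$

**Proposition 3.2** *Let $P=pa_{K^*}(b)\setminus\{a\}$, and let $M$ be the set of nodes of $ne_{K^*}(b)\setminus\{a\}$ adjacent to $a$.*

- (i) *$\mathcal C^-_{\mathcal K}(a\to b)\neq\emptyset$ iff $a\to b$ or $a - b$ in $K^*$.*
- (ii) *In that case $\mathcal C^-_{\mathcal K}(a\to b)=\mathsf{TUFT}(P\mid cliques(K^*_M))$.*

The proof is in Section A.4.

**Corollary 3.1** *For adjacent $a,b$, the sets $C$ such that $([a,b],C)$ labels an upper neighbour form $\mathsf{TUFT}(P\mid cliques(K^*_M))$, where*

- (a) *$P=pa_{K^*}(b)\setminus\{a\}$ and $M=ne_{K^*}(b)$, if $a\to b$ in $K^*$;*
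- (b) *$P=pa_{K^*}(a)\setminus\{b\}$ and $M=ne_{K^*}(a)$, if $b\to a$ in $K^*$;*
- (c) *$P=pa_{K^*}(a)=pa_{K^*}(b)$ and $M=ne_{K^*}(a)\cap ne_{K^*}(b)$, if $a - b$ in $K^*$.*

**Proof:** The collection is $\mathcal C^-_{\mathcal K}(a\to b)\cup\mathcal C^-_{\mathcal K}(b\to a)$, and Proposition 3.2 applies to both terms. In case (a) the second term is empty, and $a$ is a parent of every node of $ne_{K^*}(b)$ by Lemma 2.2(i). Case (b) is symmetric.

In case (c), Lemma 2.2(i) gives $pa_{K^*}(a)=pa_{K^*}(b)$. If $c\in ne_{K^*}(b)$ is adjacent to $a$, then $a - c$ by Lemma 2.1 with $X=\{a,c\}$. So $P$ and $M$ are as stated. They are symmetric in $a,b$, and therefore the two terms coincide. $\square$

## 4 Lower Inclusion Neighbourhood

### 4.1 Description of Lower Neighbours

Fix a class $\mathcal L$ with essential graph $L^*$. An arrow $a\to b$ between distinct non-adjacent nodes can be added to $L\in\mathcal L$ without creating a directed cycle iff $b\notin an_L(a)$. By Lemma 2.3, such additions yield exactly the lower neighbours. Give the addition the label $([a,b],pa_L(b))$.

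**Proposition 4.1** *Two additions of an arrow to members of $\mathcal L$ yield the same class iff they have the same label.*

The proof is in Section A.2.

### 4.2 Characterization of Lower Neighbourhood

Let $a,b$ be distinct and non-adjacent, and put
$$\mathcal C^+_{\mathcal L}(a\to b)=\{pa_L(b);\ L\in\mathcal L,\ b\notin an_L(a)\}.$$

**Definition 4.1** The set $re_{L^*}(b|a)$ of *relative neighbours* consists of those $c\in ne_{L^*}(b)$ from which some descending path of $L^*$ reaches $a$ while avoiding $ne_{L^*}(b)\setminus\{c\}$.

**Proposition 4.2** *Let $P=pa_{L^*}(b)$, $R=re_{L^*}(b|a)$ and*
$$M=\{d\in ne_{L^*}(b)\setminus R;\ d - c\text{ in }L^*\text{ for all }c\in R\}.$$

- (i) *$\mathcal C^+_{\mathcal L}(a\to b)\ne\emptyset$ iff $b\notin An_{L^*}(a)$ and $R$ is complete in $L^*$.*
- (ii) *In that case $\mathcal C^+_{\mathcal L}(a\to b)=\mathsf{TUFT}(P\cup R\mid cliques(L^*_M))$.*

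The proof is in Section A.5. Denote these three sets and the tuft by $P_b,R_b,M_b,\mathcal T_b$. Define $P_a,R_a,M_a,\mathcal T_a$ by exchanging $a$ and $b$.

**Corollary 4.1** *Let $\mathcal C$ be the collection of sets $C$ such that $([a,b],C)$ labels a lower neighbour.*

- (a) *Suppose $a,b$ lie in one component of $L^*$. Then $P_a=P_b$, $a\notin An_{L^*}(b)$, $b\notin An_{L^*}(a)$, both $R_a$ and $R_b$ are complete, and $\mathcal C=\mathcal T_a\cup\mathcal T_b$.*
- (b) *Suppose they lie in different components and $b\in an_{L^*}(a)$. Then $a\notin An_{L^*}(b)$, $R_a=\emptyset$ and $M_a=ne_{L^*}(a)$. If $b\notin An_{L^*}(a)$ and $R_b$ is complete, then $\mathcal C=\mathcal T_a\cup\mathcal T_b$. Otherwise $\mathcal C=\mathcal T_a$.*
- (c) *Statement (b) also holds with $a$ and $b$ exchanged.*
- (d) *Suppose neither node is an ancestor of the other in $L^*$. Then $R_a=R_b=\emptyset$, $M_a=ne_{L^*}(a)$, $M_b=ne_{L^*}(b)$ and $\mathcal C=\mathcal T_a\cup\mathcal T_b$.*

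*In every case $\mathcal C\neq\emptyset$.*

**Proof:** We apply Proposition 4.2 to both terms of $\mathcal C=\mathcal C^+_{\mathcal L}(a\to b)\cup\mathcal C^+_{\mathcal L}(b\to a)$.

In case (a), $P_a=P_b$ by Lemma 2.2(i). By Lemma 2.2(iii), some $L\in\mathcal L$ has $a\in an_L(b)$, and hence $b\notin an_L(a)$. So the first term is non-empty, and by symmetry so is the second. Proposition 4.2 gives the remaining claims.

Whenever $a\notin an_{L^*}(b)$, the definitions give $a\notin An_{L^*}(b)$, $R_a=\emptyset$ and $M_a=ne_{L^*}(a)$, so that $\mathcal C^+_{\mathcal L}(b\to a)=\mathcal T_a$. This and its mirror image prove (d).

They also prove (b) and (c), once we know that nodes of different components cannot be ancestors of each other. If they were, a closed descending walk would contain an arrow $u\to v$ of $L^*$. By Lemma 2.2(iii), $v\in an_L(u)$ for some $L\in\mathcal L$, and $L$ would have a directed cycle. $\square$

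**Example 4.1** Let $L^*$ consist of $c - b - d$ and $c\to a\leftarrow d$. The possible parent sets of $b$ are $\emptyset$, $\{c\}$ and $\{d\}$. The set $R_b=\{c,d\}$ is not complete, so $a\to b$ cannot be added to any member. The only lower neighbour for $[a,b]$ comes from adding $b\to a$, and has the label $([a,b],\{c,d\})$.

## 5 Conclusions

Both parts of the neighbourhood come from one tuft, the collection of possible parent sets of a node $b$. Removing $a\to b$ requires the parent set to contain $a$. Adding $a\to b$ is impossible if the essential graph has a directed path from $b$ to $a$, and otherwise requires exactly that the parent set contain the relative neighbours. Restricting a tuft to the supersets of a given set leaves a tuft or nothing, which explains the form of Studený's result.

## A Appendix

### A.1 Inclusion Ordering

One elementary way of producing equivalent networks serves both inductions.

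**Lemma A.1** *Let $D$ be a set of pairwise adjacent nodes of a network $G$, all having the same set $U$ of parents outside $D$. Redirecting the edges within $D$ according to any total ordering of $D$ gives a network equivalent to $G$.*

**Proof:** A directed cycle in the new graph can lie neither inside $D$ nor outside $D$. So it contains a stretch that starts at some $w\in D$, runs outside $D$, and ends at some $u\in U$. This stretch and $u\to w$ would form a directed cycle in $G$. Hence the new graph is a network.

Nodes outside $D$ keep their parents. Each node of $D$ is adjacent to all other nodes of $U\cup D$. So, in both graphs, the non-adjacent pairs of parents of a node of $D$ are exactly the non-adjacent pairs in $U$. Theorem 2.1 applies. $\square$

An arrow $y\to z$ is *covered* if $pa(z)=pa(y)\cup\{y\}$. By Lemma A.1 with $D=\{y,z\}$, reversing it gives an equivalent network. A *move* is either such a reversal or the addition of an arrow that creates no directed cycle.

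**Theorem A.1** (Chickering [3]; conjectured by Meek [12]). *If $K,L$ are networks over $N$ with $\mathcal I(K)\subseteq\mathcal I(L)$, then a sequence of moves transforms $L$ into $K$.*

**Proof:** Let $v_1,\dots,v_n$ be a consistent ordering for $K$. Put $V_i=\{v_1,\dots,v_i\}$ and $y=v_n$, and consider the statements
$$\sigma_i:\qquad \{v_i\}\perp V_{i-1}\setminus pa_K(v_i)\ \mid\ pa_K(v_i),\qquad i=1,\dots,n.$$
In any network, $\sigma_i$ is tested in the moral graph on $an(V_i)$. It holds in $K$, because $an_K(V_i)=V_i$ and $v_i$ has no child in $V_i$. Hence it holds in $L$. Note that *$y$ belongs to none of the conditioning sets*.

We show by induction on $n$ that every network $L$ satisfying $\sigma_1,\dots,\sigma_n$ can be transformed into $K$. The case $n=1$ is trivial.

**I.** *The node $y$ can be made a sink while preserving all $\sigma_i$.*

Suppose $y$ has a child in $L$. Among the descendants of $y$ in $L$, let $d$ come first in $v_1,\dots,v_n$. Then $d\ne y$. Let $y\to z$ be the first arrow of a longest directed path from $y$ to $d$ in $L$. By maximality, no other directed path leads from $y$ to $z$. Therefore
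$$U=(pa_L(y)\cup pa_L(z))\setminus\{y\}$$
contains no descendant of $y$.

Add, one at a time, all missing arrows from $U$ to $y$ and to $z$, and call the result $L'$. The new arrows enter the set of descendants of $y$, which no arrow leaves. So no directed cycle arises.

To check $\sigma_i$ in $L'$, put $B=an_L(V_i)$.

- Suppose $y\notin B$. Then $z\notin B$, so no node of $B$ has gained a parent. Thus $an_{L'}(V_i)=B$ and $L'_B=L_B$, and $\sigma_i$ still holds.
- Suppose $y\in B$. Then the initial segment $V_i$ contains a descendant of $y$, so it contains $d$. Hence $U\cup\{y,z\}\subseteq B$, and again $an_{L'}(V_i)=B$. In the moral graph of $L_B$, the node $y$ is already joined to every node of $U\cup\{z\}$. Every new edge $u - u'$ of the moral graph of $L'_B$ has both ends in $U\cup\{z\}$, so it can be replaced by the old detour $u - y - u'$. Since $y\notin pa_K(v_i)$, a path violating $\sigma_i$ in $L'$ would yield one in $L$.

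The arrow $y\to z$ is covered in $L'$. Reversing it gives a network that satisfies all $\sigma_i$ and in which $y$ has one child fewer than in $L$. Repeat until $y$ is a sink.

**II.** *Deleting the sink.*

Now let $y$ be a sink of $L$. Then $\sigma_n$ gives $pa_L(y)\subseteq pa_K(y)$. For $i<n$ we have $y\notin an_L(V_i)$, so $\sigma_i$ holds in $L\setminus y$. By induction, moves transform $L\setminus y$ into $K\setminus y$. They remain moves when the sink $y$ is attached, since $y$ lies in no parent set and on no directed cycle. Finally, add the missing arrows from $pa_K(y)$ to $y$. $\square$

**Remark A.1** The plan of turning a sink of $K$ into a sink of $L$, and in essence the choice of $z$, are Chickering's [3]. Covering and then reversing an arrow is Shachter's arc reversal [15]. The statements $\sigma_i$ form the causal list of $K$ [13]. The saving comes from tracking only these statements, and doing so in moral graphs: the detour through $y$ replaces the analysis of active paths in [3].

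**Proof of Lemma 2.3:** Adding an arrow can only enlarge ancestor sets and moral graphs. So it shrinks $\mathcal I$, strictly by Theorem 2.1.

If $\mathcal I(\mathcal K)\subsetneq\mathcal I(\mathcal L)$, Theorem A.1 leads from a member of $\mathcal L$ to a member of $\mathcal K$ with at least one addition. In particular, $\mathcal K$ has more edges than $\mathcal L$. If there are two or more additions, the class reached by the first lies strictly between. So for neighbours there is exactly one addition, and it takes a member of $\mathcal L$ to a member of $\mathcal K$.

Conversely, adding one arrow gives a strict inclusion. An intermediate class would have a number of edges strictly between two consecutive integers. $\square$

### A.2 Uniqueness of Labels

Call $t\in S$ a *top* of a set $S\subseteq N$ in a network $G$ if $S\setminus\{t\}\subseteq pa_G(t)$. A set has at most one top. Let $\mathcal S(G)$ be the collection of sets that have a top. This is the characteristic imset of Studený, Hemmecke and Lindner [17], viewed as a collection of sets. The next lemma is theirs, and formula (A.1) below is Proposition 3.7 of [9].

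**Lemma A.2** *Networks $G,H$ are equivalent iff $\mathcal S(G)=\mathcal S(H)$.*

**Proof:** The two-element sets in $\mathcal S(G)$ are the adjacent pairs. A three-element set spanning exactly two edges lies in $\mathcal S(G)$ iff it forms an immorality. So $\mathcal S(G)$ determines the class of $G$.

Conversely, let $G,H$ be equivalent, let $S$ have the top $t$ in $G$, and let $s$ be a sink of $H_S$. Suppose some $u\in S\setminus\{s\}$ is not adjacent to $s$. Then $s\to t\leftarrow u$ is an immorality of $G$, hence of $H$, contradicting the choice of $s$. So $s$ is adjacent to all other nodes of $S$ and is its top in $H$. Thus $\mathcal S(G)\subseteq\mathcal S(H)$, and symmetry gives equality. $\square$

**Proof of Propositions 3.1 and 4.1:** Let $K$ arise from $L$ by adding $a\to b$, and put $C=pa_L(b)=pa_K(b)\setminus\{a\}$. A top in $L$ remains the top in $K$. A top in $K$ fails to be one in $L$ exactly when it is $b$ and the set contains $a$. Hence $\mathcal S(L)\subseteq\mathcal S(K)$ and
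$$\mathcal S(K)\setminus\mathcal S(L)=\{S;\ \{a,b\}\subseteq S\subseteq\{a,b\}\cup C\}.\tag{A.1}$$
The label $([a,b],C)$ determines the right-hand side, and is recovered from its least and greatest sets. So when one of $\mathcal S(K),\mathcal S(L)$ is fixed, the other one and the label determine each other. By Lemma A.2, this proves both propositions. $\square$

### A.3 Parent Sets

**Proof of Lemma 2.1:** Clearly (b) implies (a). Also (c) implies (a), because two non-adjacent nodes of $X$ would form an immorality with $b$ and so lie in $pa_{G^*}(b)$.

Assume (a). We prove (b) and (c) by induction on $|N|$. Put $Q=X\cup\{b\}$, a set of pairwise adjacent nodes. Call a node a *possible sink* if it is a sink of some member of $\mathcal G$.

**I.** *Some $G\in\mathcal G$ has a sink $s\notin Q$.*

Let $\mathcal G'$ be the class of $G\setminus s$. By Theorem 2.1, deleting $s$ from any member of $\mathcal G$ gives a member of $\mathcal G'$. Conversely, attaching $s$ to any member of $\mathcal G'$, as a sink with parents $pa_G(s)$, gives a member of $\mathcal G$. Indeed, the immoralities containing $s$ are then the same as in $G$.

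Hence $\mathcal G'$ has the essential graph $G^*\setminus s$. Moreover $s\notin pa_{G^*}(b)$. By induction, $X$ is complete and some member of $\mathcal G'$ gives $b$ the parent set $pa_{G^*}(b)\cup X$. Attach $s$ to that member.

**II.** *All possible sinks lie in $Q$.* (This covers $|N|=1$.)

We claim that *if $z$ is a possible sink and $z - c$ in $G^*$, then $c$ is a possible sink*. Choose $G,H\in\mathcal G$ such that $z$ is a sink of $G$ and $z\to c$ in $H$. For each $w\in ch_H(z)$:

1. Every node $u\ne w$ adjacent to $z$ is adjacent to $w$. Otherwise $u\to z\leftarrow w$ would be an immorality of $G$ but not of $H$.
2. Every $u\in pa_H(w)\setminus\{z\}$ is adjacent to $z$. Otherwise $u\to w\leftarrow z$ would be an immorality of $H$ but not of $G$.

Put $D=\{z\}\cup ch_H(z)$. By (1), its nodes are pairwise adjacent. Each $w\in D$ satisfies $pa_H(w)\setminus D=pa_H(z)$: the inclusion $\subseteq$ follows from (2), and $\supseteq$ from (1) and acyclicity.

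No arrow of $H$ leaves $D$. Otherwise, take the last descendant $u$ of $z$ outside $D$ in a consistent ordering for $H$. It is neither a child nor a parent of $z$, so it is not adjacent to $z$. As $z\in Q$, it follows that $u\notin Q$, so $u$ has a child $w$ in $H$. By the choice of $u$, we have $w\in D\setminus\{z\}$, which contradicts (2).

Now use Lemma A.1 to reorder $D$ with $c$ last. This makes $c$ a sink and proves the claim.

Some node of $Q$ is a possible sink, and it either equals $b$ or is joined to $b$ by a line. By the claim, $b$ is a possible sink, and then so is every node of $ne_{G^*}(b)$. These nodes therefore lie in $Q$, that is, $ne_{G^*}(b)=X$. A member in which $b$ is a sink now gives (c). An edge between two possible sinks occurs in both directions, which gives (b). $\square$

**Proof of Lemma 2.2:** (i) Let $u\to v - w$ in $G^*$. The nodes $u,w$ are adjacent, since otherwise a member containing $w\to v$ would have the immorality $u\to v\leftarrow w$. Their edge in $G^*$ is not $w\to u$, since a member containing $v\to w$ would then have a directed cycle. It is not a line, since Lemma 2.1 applied to $\{u,v\}\subseteq ne_{G^*}(w)$ would then give $u - v$. So $u\to w$, and symmetry finishes the proof.

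(ii) Let $u,v,w$ be consecutive nodes of the path. By minimality, the only possible edge between $u$ and $w$ in $G^*$ is $w\to u$. Suppose it is present. If $u - v$, then (i) gives $w\to v$, although the path is descending. If $u\to v$, then a member containing $v\to w$ has a directed cycle. So $u,w$ are non-adjacent.

Consequently $u\to v$ in $G$ forces $v\to w$ in $G$, because an immorality $u\to v\leftarrow w$ would put $w\to v$ in $G^*$. Apply this along the path.

(iii) Lemma 2.1 with $X=\emptyset$ gives a member in which all lines at $v$ are directed away from $v$. For $w\ne v$, apply (ii) to this member and a shortest descending path from $v$ to $w$. $\square$

### A.4 Upper Neighbourhood

**Proof of Proposition 3.2:** Part (i) is the definition of $K^*$. For (ii), we select the parent sets of $b$ in Lemma 2.1 that contain $a$.

If $a\to b$ in $K^*$, all of them do, and $M=ne_{K^*}(b)$ by Lemma 2.2(i). If $a - b$, we need $X=Y\cup\{a\}$ with $Y\subseteq ne_{K^*}(b)\setminus\{a\}$. The nodes of such an $X$ are pairwise adjacent iff $Y\subseteq M$ and the nodes of $Y$ are pairwise adjacent. By Lemma 2.1, the latter means that $Y$ is complete.

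In both cases, removing $a$ leaves exactly the sets $P\cup Y$ with $Y\subseteq M$ complete. $\square$

### A.5 Lower Neighbourhood

The next lemma is a variant of the critical-set criterion of Fang and He [5]. Shortest paths are used in the same way in [3, 16].

**Lemma A.3** *Let $a,b$ be distinct and non-adjacent, $R=re_{L^*}(b|a)$ and $L\in\mathcal L$. Then $b\in an_L(a)$ iff $b\in An_{L^*}(a)$ or $R\not\subseteq pa_L(b)$.*

**Proof:** Suppose $b\in an_L(a)$, and take a shortest directed path $b\to c\to\dots\to a$ in $L$. It is descending in $L^*$. By minimality and acyclicity, only consecutive nodes on it are adjacent. If $b - c$ in $L^*$, this shows that $c\in R\setminus pa_L(b)$. Otherwise $b\to c$ in every member. Lemma 2.2(ii), with $W$ the node set of the path, then shows that the path is directed in every member. Hence $b\in An_{L^*}(a)$.

Conversely, $b\in An_{L^*}(a)$ clearly implies $b\in an_L(a)$. Suppose $c\in R\setminus pa_L(b)$, so that $b\to c$ in $L$. Put $W=N\setminus(ne_{L^*}(b)\setminus\{c\})$. Since $c\in R$, there is a descending path from $b$ to $a$ in $L^*_W$; take a shortest one. Its first edge is either $b - c$ or an arrow of $L^*$, so it points away from $b$ in $L$. By Lemma 2.2(ii), $b\in an_L(a)$. $\square$

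**Proof of Proposition 4.2:** If $b\in An_{L^*}(a)$, then $\mathcal C^+_{\mathcal L}(a\to b)$ is empty. Otherwise Lemmas A.3 and 2.1 give
$$\mathcal C^+_{\mathcal L}(a\to b)=\{P\cup X;\ R\subseteq X\subseteq ne_{L^*}(b),\ X\text{ complete in }L^*\}.$$
This collection is non-empty iff $R$ is complete. In that case the admissible sets $X$ are exactly the sets $R\cup Y$ with $Y\subseteq M$ complete. $\square$

## References

[1] Andersson S. A., Madigan D. and Perlman M. D., A characterization of Markov equivalence classes for acyclic digraphs, *Annals of Statistics* 25 (1997), 505–541.

[2] Auvray V. and Wehenkel L., On the construction of the inclusion boundary neighbourhood for Markov equivalence classes of Bayesian network structures, in Uncertainty in Artificial Intelligence 18 (2002), 26–35.

[3] Chickering D. M., Optimal structure identification with greedy search, *Journal of Machine Learning Research* 3 (2002), 507–554.

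[4] Dor D. and Tarsi M., A simple algorithm to construct a consistent extension of a partially oriented graph, Technical Report R-185, Cognitive Systems Laboratory, UCLA (1992). The idea of building a member of a class by deleting sinks, used in Section A.3, goes back to this report.

[5] Fang Z. and He Y., IDA with background knowledge, in Uncertainty in Artificial Intelligence 36 (2020).

[6] Fang Z., Liu Y., Geng Z., Zhu S. and He Y., A local method for identifying causal relations under Markov equivalence, arXiv:2102.12685 (2021).

[7] Frydenberg M., The chain graph Markov property, *Scandinavian Journal of Statistics* 17 (1990), 333–353.

[8] Hauser A. and Bühlmann P., Characterization and greedy learning of interventional Markov equivalence classes of directed acyclic graphs, *Journal of Machine Learning Research* 13 (2012), 2409–2464.

[9] Linusson S., Restadh P. and Solus L., Greedy causal discovery is geometric, arXiv:2103.03771 (2021).

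[10] Maathuis M. H., Kalisch M. and Bühlmann P., Estimating high-dimensional intervention effects from observational data, *Annals of Statistics* 37 (2009), 3133–3164.

[11] Meek C., Causal inference and causal explanation with background knowledge, in Uncertainty in Artificial Intelligence 11 (1995), 403–410.

[12] Meek C., Graphical models: selecting causal and statistical models, PhD thesis, Carnegie Mellon University (1997).

[13] Pearl J., *Probabilistic Reasoning in Intelligent Systems*, Morgan Kaufmann (1988).

[14] Peña J. M., Finding consensus Bayesian network structures, *Journal of Artificial Intelligence Research* 42 (2011), 661–687.

[15] Shachter R. D., Evaluating influence diagrams, *Operations Research* 34 (1986), 871–882.

[16] Studený M., Characterization of inclusion neighbourhood in terms of the essential graph, *International Journal of Approximate Reasoning* 38 (2005), 283–309.

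[17] Studený M., Hemmecke R. and Lindner S., Characteristic imset: a simple algebraic representative of a Bayesian network structure, in Proceedings of the 5th European Workshop on Probabilistic Graphical Models (2010).

[18] Verma T. and Pearl J., Equivalence and synthesis of causal models, in Uncertainty in Artificial Intelligence 6, Elsevier (1991), 220–227.
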